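# Guidance Makes Diffusion Models Sequential: The Time Complexity of Parallel Sampling with Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel score evaluations reduce the inference time of a diffusion model to $\mathrm{poly}\log d$ rounds for Lipschitz scores, and to $\widetilde O(\sqrt d)$ rounds for arbitrary bounded data. Conditional models, however, are usually run with classifier-free guidance. We prove that the second guarantee fails under guidance. For any fixed guidance weight $w>0$ and a condition of probability $e^{-k}$, reproducing the guided sampler requires $\widetilde\Omega(k)$ sequential rounds in the worst case, *even with exact scores*. The bound covers both the SDE and the probability flow ODE. It holds on data that can be sampled without guidance in polylogarithmically many rounds, and it is nearly linear in the dimension when $k=d$. The proof shows that the difference of two exact scores can execute an arbitrary sequential program. We also sample the guided SDE in $\widetilde O(\sqrt d)+O(\min\{w,w^2\}k)$ rounds without any smoothness assumption, which matches the lower bound whenever $k\ge\sqrt d$.

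## 1 Introduction

The latency of a diffusion model is governed by the number of network evaluations that must be made one after another. Shih et al. [2] reduced this number in practice by Picard iteration. Chen, Ren, Ying and Rotskoff [1] proved that $\widetilde O(\log^2 d)$ rounds suffice when the learned score is Lipschitz. Gupta, Cai and Chen [3] obtained a similar bound, and Zhou and Sugiyama [4] improved it to $\widetilde O(\log d)$.

Later work removed the Lipschitz assumption. For arbitrary bounded data, speculative sampling takes $\widetilde O(d^{2/3})$ rounds [5], and in fact $\widetilde O(\sqrt d)$ rounds [6]. With inverse-polynomial score error, Xun and Price [7] proved that $\widetilde\Omega(\sqrt d)$ queries are necessary. Kou and Wang [8] proved round lower bounds of $\widetilde\Omega(d^{1/3})$ for smooth data and $\Omega(d)$ for unsmoothed anisotropic boxes.

All these results concern the time reversal of a noising process. Conditional generation usually runs a different process, *classifier-free guidance* [9], which extrapolates from the unconditional score through the conditional one. Its output is in general neither the conditional law nor a power tilt of it [10, 11]. Picard iteration applies to any Lipschitz drift, so it is unaffected by this change. The smoothness-free results rely on a martingale property that guidance destroys. This leaves a basic question: **does sub-linear inference time survive guidance?**

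We show that the answer depends on the information content $k$ of the condition, defined as minus the logarithm of its probability. In the worst case, and up to logarithmic factors, each nat of information costs one sequential round. The hardness of posterior sampling [12] is a different phenomenon, since there the conditional score is unavailable. Here both scores are given exactly and both distributions are easy to sample.

| Work | Guidance | Setting | Approx. time complexity |
|---|---|---|---|
| [1, 3] | no | Lipschitz score | $\widetilde O(\log^2 d)$ |
| [4] | no | Lipschitz score | $\widetilde O(\log d)$ |
| [6] | no | bounded data | $\widetilde O(\sqrt d)$ |
| [8] | no | smooth data, inexact score | $\widetilde\Omega(d^{1/3})$ |
| **Theorem 3.2** | **yes** | **bounded data, exact scores, SDE or ODE** | $\widetilde\Omega(k)$ |
| **Theorem 3.4** | **yes** | **bounded data, SDE** | $\widetilde O(\sqrt d)+O(k)$ |

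*Table 1. Sequential rounds at fixed accuracy and fixed guidance weight, for a condition of probability $e^{-k}$.*

### 1.1 Contributions

- We show that guidance with exact scores can execute $K$ steps of any program on $\ell$ bits, in dimension $O(\ell+\log K)$ and with $k=K\,\mathrm{poly}(\ell,\log K)$.
- We deduce a lower bound of $\widetilde\Omega(k)$ rounds for all samplers, for both the SDE and the ODE. This separates guided from unguided inference exponentially.
- We give a parallel sampler for the guided SDE that attains this bound for $k\ge\sqrt d$, and keeps the square-root speedup for $k\le\sqrt d$.

## 2 Preliminaries

### 2.1 Diffusion Models and Guidance

Let $q$ be the data distribution, supported in the ball of radius $R$ in $\mathbb R^d$. Let $p$ be the law of the data given a condition of probability $e^{-k}$, so that $q\ge e^{-k}p$. We call $(p,q)$ a *$(d,R,k)$-instance*.

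We index the Ornstein–Uhlenbeck forward process $x_s=e^{-s/2}x_0+\sqrt{1-e^{-s}}\,\xi$ by its signal-to-noise ratio $t=1/(e^s-1)$, and rescale the state to $y=\sqrt{t(1+t)}\,x_s$. These are the coordinates of stochastic localization [13, 14]. For a data law $\mu$, define

$$
Z_\mu(t,y)=\int e^{\langle x,y\rangle-t|x|^2/2}\,\mu(dx),\qquad m_\mu(t,y)=\nabla_y\log Z_\mu(t,y).
$$

The *denoiser* $m_\mu$ is the posterior mean of the data. The score equals $(e^{-s/2}m_\mu-x_s)/(1-e^{-s})$, so evaluating one is equivalent to evaluating the other. Guidance with weight $w\ge0$ uses the drift

$$
b=(1+w)\,m_p-w\,m_q .
$$

**Implementations.** Started from pure noise, the guided SDE and the guided probability flow ODE are, respectively,

$$
dY_t=b(t,Y_t)\,dt+dB_t,\qquad Y_0=0, \tag{2.1}
$$

$$
Y_t=\sqrt t\Big(\xi+\int_0^t\frac{b(s,Y_s)}{2\sqrt s}\,ds\Big),\qquad \xi\sim\mathcal N(0,I_d). \tag{2.2}
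$$

The second equation says that $\dot Y=\frac12(b+Y/t)$. Both stop at a signal-to-noise ratio $T$ and output $Y_T/T$. For $w=0$ the output has law $p*\mathcal N(0,I_d/T)$. Multiplying the data by $c$ replaces $(t,Y)$ by $(t/c^2,Y/c)$, so only the product $R^2T$ matters.

### 2.2 Parallel Sampling

Picard iteration repeatedly updates a whole trajectory, and its depth grows with the Lipschitz constant of the drift. For general data that constant can be of order $(1+w)R^2$.

Speculative methods [5, 6] draw a trajectory from a guessed drift, evaluate the true drift along it in parallel, and correct the guess by a likelihood ratio. Without guidance, $m_p(t,Y_t)$ is a martingale, so its recent values are good guesses. Under guidance, neither $m_p$ nor $b$ need be a martingale.

### 2.3 Approximate Time Complexity

We use the cost measure of [1].

**Definition 2.1.** In one *round*, a sampler of width $M$ evaluates $m_p$ and $m_q$ at up to $M$ points $(t,y)$. The points may depend on its randomness and on the answers from earlier rounds. Its *approximate time complexity* is its worst-case number of rounds.

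In our lower bound, queries are unrestricted, answers are exact real vectors, and all other computation is free.

## 3 Main Results

### 3.1 Lower Bound

Fix $W\ge1$ and let $0<w\le W$. In this subsection and in Appendix B, constants $C$ depend only on $W$.

#### 3.1.1 Construction

**Spheres.** If $\mu$ lies on a sphere, then $m_\mu$ is the gradient of a convex function that does not depend on time. We put $p$ on a small sphere and the rest of $q$ on a large one. While the condition remains improbable under the posterior, the guided process follows the gradient of a difference of two convex functions. Such differences can represent general smooth potentials [15].

**Gears.** Bounded data give convex functions with bounded gradients. A coordinate that travels a distance $\rho$ can therefore carry an average curvature of only about $1/\rho$. We build a fast clock within this budget from gears of radii $1,2,4,\dots$. A constant force turns the largest gear, and each gear turns the next at twice its own angular speed.

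**Registers.** The smallest gear alternately triggers the updates $u'\leftarrow g(u)$ and $u\leftarrow g(u')$ for a given map $g$. Eventually the posterior probability of the condition rises to one and guidance switches off. The remaining conditional dynamics copy the register into the sample.

Iterating a map with two clocked registers is a device of Branicky [16], and clockwork computation in the presence of noise goes back to Bennett [17].

#### 3.1.2 Theoretical Guarantees

**Theorem 3.1 (Guidance executes programs).** *Let $g$ map $\{-1,0,1\}^\ell$ to itself, and suppose that its $K$-th iterate $z^\star=g^K(0)$ is a fixed point in $\{\pm1\}^\ell$. Put $L=\ell+\log(2K)$ and assume*

$$
d\ge CL,\qquad w^2k\ge CKL^C,\qquad R^2T\ge10k .
$$

*For each of (2.1) and (2.2), there is a $(d,R,k)$-instance such that, with probability at least $0.99$,*

$$
z_j^\star\,Y_{T,j}\ge 1/R\qquad\text{for all } j\le\ell .
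$$

*For the SDE, the same event also gives $z^\star_jY_{T,j}/T\ge wR/(CL^C)$.*

**Theorem 3.2 (Lower bound for guided inference).** *Let $k\ge1$, $R^2T\ge10k$, $\Lambda=\log(MR^2T)$ and $d\ge C\Lambda$. Fix either implementation. Suppose a sampler of width $M$ with exact scores is within total variation $0.9$ of the guided output on every $(d,R,k)$-instance. Then its approximate time complexity is at least*

$$
\left\lfloor \frac{w^2k}{C\Lambda^C}\right\rfloor .
$$

**Remark 3.3.**

- Taking $k=d$, $R=\sqrt d$ and $T=10$ gives $\widetilde\Omega(d)$ rounds at constant final noise, for any quasi-polynomial width.
- The hard instances lie in a subspace of dimension $O(\Lambda)$. By Theorem 3.4 with $w=0$, unguided sampling of $p$ or $q$ to fixed accuracy takes $O(\Lambda^{3/2})$ rounds.
- For the SDE and fixed $w$, the answer is written into the sample at scale $R/\mathrm{poly}(\Lambda)$. The obstruction is therefore not an artifact of total variation.

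#### 3.1.3 Proof Sketch

The proofs are in Appendix B. Lemma B.1 uses a discrete maximum principle to show that the gear train tolerates small errors in its velocity. Lemma B.2 realizes its potential by denoisers. Sections B.3 and B.4 follow the guided trajectory for the two implementations.

For Theorem 3.2, we let $g$ follow a chain of $K$ random pointers. Exact scores are analytic, so a single answer could in principle encode every pointer. However, an answer is determined by a few integrals against $p$, and the unnormalized measure $p$ is affine in the pointer tables. After a tiny Gaussian perturbation of the tables, each integral carries limited information. A round-elimination argument in the style of Nisan and Wigderson [18] then shows that each round advances at most one pointer.

### 3.2 Upper Bound

#### 3.2.1 Algorithm

Let $\widehat m_p,\widehat m_q$ be the learned denoisers and $\widehat b=(1+w)\widehat m_p-w\widehat m_q$. Take $S$ steps of size $\epsilon=T/S$, with $t_i=i\epsilon$. We simulate the sequential sampler

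$$
y_{i+1}=y_i+\epsilon\,\widehat b(t_i,y_i)+\sqrt\epsilon\,\xi_i,\qquad y_0=0. \tag{3.1}
$$

Our guess for the drift at step $i$ is the *unguided* denoiser at the delayed index $i^-=\lfloor i/(1+h)\rfloor$. Drafting with the model itself follows [5, 6]. As in [2], the distance advanced in a round is adaptive.

> **Algorithm 1 (Parallel guided sampler).** Input: $S,h,K,J$.
>
> Set $n=0$ and $y_0=0$, and evaluate $\widehat m_p(0,0)$. Repeat at most $K$ times, stopping when $n=S$:
>
> 1. Set $n^+=\min\{S,\lfloor(1+h)n\rfloor+1\}$. For $n\le i<n^+$, retrieve the stored value $a_i=\widehat m_p(t_{i^-},y_{i^-})$.
> 2. Draw $J$ independent drafts $\tilde y_{i+1}=\tilde y_i+\epsilon a_i+\sqrt\epsilon\,\xi_i$, $n\le i<n^+$, from $\tilde y_n=y_n$.
> 3. Evaluate both denoisers at all points of all drafts *in parallel*. Put $\mathbf e_i=\widehat b(t_i,\tilde y_i)-a_i$.
> 4. Cut each draft at the first $n'$ with $\sum_{i=n}^{n'-1}\epsilon|\mathbf e_i|^2\ge1$, or at $n'=n^+$ if there is none. Give it the weight
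> $$\mathcal W=\exp\sum_{i=n}^{n'-1}\Big(\sqrt\epsilon\langle \mathbf e_i,\xi_i\rangle-\frac\epsilon2|\mathbf e_i|^2\Big).$$
> 5. Choose a draft with probability proportional to its weight, append it to the path, and set $n=n'$.
>
> Output $y_S/T$, or $0$ if $n<S$.

#### 3.2.2 Assumptions

**Assumption 3.1 (Bounded data).** The pair $(p,q)$ is a $(d,R,k)$-instance with $R^2T\ge1$. The support of $p$ can be partitioned into at most $e^{H-1}$ sets of diameter at most $T^{-1/2}$.

One can always take $H=1+d\log(1+4R\sqrt T)$, and $H$ is smaller for low-dimensional data.

**Assumption 3.2 (Accurate denoisers).** Both learned denoisers have norm at most $R$, and along (2.1),

$$
\sum_{i<S}\epsilon\,\mathbb E\Big[(1+w)^2|\widehat m_p-m_p|^2+w^2|\widehat m_q-m_q|^2\Big](t_i,Y_{t_i})\le\delta^2 .
$$

The error is measured along the guided process. Exact scores satisfy this assumption.

#### 3.2.3 Theoretical Guarantees

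**Theorem 3.4 (Guarantees for Algorithm 1).** *Let $w\ge0$, $0<\delta\le1/2$ and $\kappa=\min\{w,w^2\}k$. For a sufficiently large absolute constant $C$, choose*

$$
S=\lceil4(1+w)^2(R^2T)^2\delta^{-2}\rceil,\qquad h=\min\{1,\sqrt{(\log S)/H}\},
$$

$$
K=\big\lceil C\big(\sqrt{H\log S}+\log S+\kappa\big)\big\rceil,\qquad J=\lceil K^2\delta^{-2}\rceil .
$$

*Under Assumptions 3.1 and 3.2, the output of Algorithm 1 is within total variation $O(\delta)$ of the output of (2.1). The algorithm uses at most $K+1$ rounds of width at most $J(S+1)$.*

Combining Theorems 3.2 and 3.4 gives the following.

**Corollary 3.5.** *Fix $w>0$ and a small constant accuracy. Let $R^2T\le\mathrm{poly}(d)$ and $\sqrt d\le k\le R^2T/10$. With exact scores and polynomial width, the optimal approximate time complexity of the guided SDE is $\widetilde\Theta(k)$.*

#### 3.2.4 Proof Sketch

The proof is in Appendix C. Each round either multiplies the time by $1+h$ or uses up one unit of $\int|b(t)-m_p(t/(1+h))|^2dt$. The guidance term contributes $O(\kappa)$ to this integral.

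The delayed denoiser is harder to control, because a bound on its unguided expectation does not transfer to the guided law. Lemma C.1 shows that without guidance its contribution is $O(hH+s)$ with probability $1-4e^{-s}$. The scale of this tail is independent of the dimension, so changing measure adds only $O(\kappa)$. Balancing $h^{-1}\log S$ against $hH$ gives the theorem.

## 4 Discussion and Conclusion

For unguided models, the Lipschitz assumption of [1] can be dropped while keeping sub-linear inference time. For guided models it cannot. The worst-case time is linear in the information content of the condition, even with exact scores and low intrinsic dimension.

Several questions remain. Our upper bound covers only the SDE, and we do not prove that its $\sqrt d$ term is necessary. The lower bound concerns a worst-case condition and has large logarithmic factors, so it does not predict step counts for trained models. It also applies only to samplers that reproduce the guided law. Another guidance rule might offer the same practical benefits and be easier to parallelize.

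## References

[1] H. Chen, Y. Ren, L. Ying, G. M. Rotskoff. Accelerating diffusion models with parallel sampling: Inference at sub-linear time complexity. NeurIPS, 2024.

[2] A. Shih, S. Belkhale, S. Ermon, D. Sadigh, N. Anari. Parallel sampling of diffusion models. NeurIPS, 2023.

[3] S. Gupta, L. Cai, S. Chen. Faster diffusion sampling with randomized midpoints: Sequential and parallel. arXiv:2406.00924.

[4] H. Zhou, M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. arXiv:2412.07435.

[5] H. Hu, A. Das, D. Sadigh, N. Anari. Diffusion models are secretly exchangeable: Parallelizing DDPMs via autospeculation. ICML, 2025.

[6] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, T.-D. Vuong. Parallel sampling via autospeculation. STOC, 2026.

[7] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[8] Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.

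[9] J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598.

[10] A. Bradley, P. Nakkiran. Classifier-free guidance is a predictor-corrector. Preprint, 2024.

[11] M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. NeurIPS, 2024.

[12] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 2013.

[14] A. Montanari. Sampling, diffusions, and stochastic localization. Preprint, 2023.

[15] P. Hartman. On functions representable as a difference of convex functions. Pacific J. Math., 1959.

[16] M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. Theoret. Comput. Sci., 1995.

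[17] C. H. Bennett. The thermodynamics of computation: a review. Int. J. Theor. Phys., 1982.

[18] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[19] G. Li, Y. Jiao. Provable efficiency of guidance in diffusion models for general data distribution. ICML, 2025.

[20] M. Skreta et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. ICML, 2025.

[21] T. E. Duncan. On the calculation of mutual information. SIAM J. Appl. Math., 1970.

## A Mathematical Background

### A.1 Notations and Preliminaries

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\mathbb P^w$ for the law of (2.1) on $[0,T]$. The posterior probability of the condition is $\alpha=e^{-k}Z_p/Z_q\le1$.

We use standard facts of stochastic localization [13, 14]. Along (2.1), Itô's formula gives

$$
d\log Z_\mu=\langle m_\mu,dY\rangle-\tfrac12|m_\mu|^2dt,\qquad dm_\mu=\Sigma_\mu\,(dY-m_\mu dt), \tag{A.1}
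$$

where $\Sigma_\mu=\nabla_ym_\mu$ is the posterior covariance, whose trace is at most $R^2$. Under $\mathbb P^0$ we may write $Y_t=tX+B_t$, with $X\sim p$ independent of $B$. The process $\widetilde B_t=Y_t-\int_0^tm_p\,ds$ is then a Brownian motion in the filtration of $Y$.

For a continuous local martingale $N$ with $N_0=0$ and any $\theta,s>0$, the exponential supermartingale gives

$$
\mathbb P\big(N_T>\tfrac\theta2\langle N\rangle_T+s/\theta\big)\le e^{-s}. \tag{A.2}
$$

### A.2 Helper Lemma

Related identities for the classifier probability and for guidance weights appear in [19, 20].

**Lemma A.1.** *Let $\Delta=m_p-m_q$, $\mathcal A=\int_0^T|\Delta|^2dt$ and $\kappa=\min\{w,w^2\}k$. Then:*

1. *$d\mathbb P^w/d\mathbb P^0\le e^{wk}$;*
2. *$\mathbb P^w(E)\le e^{\kappa}\sqrt{\mathbb P^0(E)}$ for every event $E$;*
3. *$\mathbb P^w(w^2\mathcal A>4\kappa+2s)\le e^{-s}$ for $s>0$.*

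*Proof.* Put $N=\int_0^T\langle\Delta,dY-m_pdt\rangle$. By (A.1),

$$
N+\mathcal A/2=k+\log\alpha_T\le k.
$$

Since $\Delta$ is bounded, Girsanov's theorem gives $d\mathbb P^w/d\mathbb P^0=\exp(wN-w^2\mathcal A/2)$. This proves (1).

For (2), take $\theta=2\min\{w,w^2\}$, which satisfies $w^2+\theta/2\ge(2w-\theta)^2/2$. The squared density is

$$
e^{\theta(N+\mathcal A/2)}\;e^{(2w-\theta)N-(w^2+\theta/2)\mathcal A}.
$$

The first factor is at most $e^{2\kappa}$, and the second has $\mathbb P^0$-expectation at most one. Apply Cauchy–Schwarz.

For (3), $N'=N-w\mathcal A$ is the terminal value of a $\mathbb P^w$-martingale with quadratic variation $\mathcal A$. With $\theta=w+\frac12$ we have $N'+\theta\mathcal A\le k$. Applying (A.2) to $-N'$ gives $\mathcal A\le2k/\theta+2s/\theta^2$ with probability at least $1-e^{-s}$. Multiply by $w^2$. ∎

## B Details of the Lower Bound

Let $n$ be the least positive integer with $2^n\ge60K(n+1)$. Then $2^n\le120Kn$ and $n=O(\log 2K)$. Put

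$$
D=2\ell+2n+1,\qquad v=\frac1{4(n+1)}.
$$

A quantity is *polynomial* if it is at most $C(\ell+n)^C$. None of the parameters chosen below depends on $g$.

### B.1 The Potential

A point of $\mathbb R^D$ consists of registers $u,u'\in\mathbb R^\ell$, gears $c_0,\dots,c_{n-1}\in\mathbb C$, and a rack $s\in\mathbb R$, in this order. Each coordinate $j$ has a scale $\rho_j$, equal to $1$ for the registers, $2^i$ for $c_i$, and $2^n$ for $s$. Write $\|y\|_\rho=\max_j|y_j|/\rho_j$.

Fix the following smooth, compactly supported functions:

- $\omega(c)$ and $V(c)$ equal $c/|c|$ and $\frac12(|c|-1)^2$ on the annulus $\frac12\le|c|\le2$.
- $\chi(c)\in[0,1]$ vanishes unless $\arg c\in[\frac\pi8,\frac{7\pi}8]$. It equals $1$ on the annulus where $\arg c\in[\frac\pi4,\frac{3\pi}4]$.
- $Q(x)$ equals $x^2/2$ on $[-4,4]$.
- $\psi(x)\in[0,1]$ equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.

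Put $\omega_i=\omega(c_i/2^i)$ for $i<n$, and $\omega_n=\exp(\mathrm is/2^n)$. Extend $g$ to $\mathbb R^\ell$ by $\Gamma(x)=\sum_zg(z)\prod_j\psi(x_j-z_j)$. Define

$$
F_{\rm clock}=\frac s4+\sum_{i=0}^{n-1}2^i\Big(\mathrm{Re}\big(\omega_{i+1}^2\overline{\omega_i}\big)-V(c_i/2^i)\Big),
$$

$$
F_{\rm reg}=-a^2\sum_{j=1}^\ell\Big[\chi(c_0)\,Q\Big(\frac{u'_j}a-\Gamma_j\big(\tfrac ua\big)\Big)+\chi(-c_0)\,Q\Big(\frac{u_j}a-\Gamma_j\big(\tfrac{u'}a\big)\Big)\Big].
$$

Here $a=v/(C_0\sqrt\ell)$, and we set $\eta_1=v^2/4$ and $\eta=av/200$. The absolute constant $C_0\ge1$ is chosen so that $|F_{\rm reg}|$ and $|\nabla_{c_0}F_{\rm reg}|$ are at most $\eta_1/2$.

Write $c_i=2^i\nu_ie^{\mathrm i\theta_i}$ and $\theta_n=s/2^n$, and let $\phi_i=2\theta_{i+1}-\theta_i$. The initial state $y^\circ$ is specified by

$$
u=u'=0,\qquad\nu_i=1,\qquad\theta_0=0,\qquad\phi_i=\arcsin((i+1)v).
$$

Let $f(y)=(F_{\rm clock}+F_{\rm reg})(y^\circ+y)$. Adjacent gears have comparable scales, so for some polynomial $G\ge1$,

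$$
|\nabla f|_\infty\le G,\qquad|\nabla f(y)-\nabla f(y')|_\infty\le G\|y-y'\|_\rho . \tag{B.1}
$$

**Lemma B.1 (Robust execution).** *Let $y(\tau)$ be a $C^1$ path on $[0,\tau']$, where $\tau'\le3\cdot2^n$. Suppose $|y(0)|_\infty\le\eta$ and $|\dot y-\nabla f(y)|_\infty\le\eta$. Then $\|y\|_\rho\le3$ throughout, and $|u/a-z^\star|_\infty\le1/5$ whenever $\tau\ge2^n$.*

*Proof. The clock.* The velocity of each gear differs from the corresponding gradient of $F_{\rm clock}$ by at most $\eta_1$ in Euclidean norm. Thus $2^i\dot\nu_i=-(\nu_i-1)$ up to an error $\eta_1$, and $|\nu_i-1|\le\eta_1$ throughout.

Put $\sigma_i=\sin\phi_i$ for $0\le i<n$, with $\sigma_{-1}=0$ and $\sigma_n=1/4$. Then $\partial_{\theta_i}F_{\rm clock}=2^i(\sigma_i-\sigma_{i-1})$, and hence

$$
2^i\dot\theta_i=\sigma_i-\sigma_{i-1}+\varepsilon_i,\qquad|\varepsilon_i|\le6\eta_1\qquad(0\le i\le n). \tag{B.2}
$$

The error $\varepsilon_i$ includes the effect of replacing $\nu_i^{-2}$ by $1$. The deviations $\Delta_i=\sigma_i-(i+1)v$ vanish for $i=-1$ and $i=n$. For $0\le i<n$ they satisfy

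$$
2^i\dot\Delta_i=\cos\phi_i\,\big(\Delta_{i+1}-2\Delta_i+\Delta_{i-1}+\varepsilon_{i+1}-\varepsilon_i\big).
$$

Consider the barrier $\bar\Delta_i=7\eta_1(i+1)(n-i)<1/4$, whose second difference is $-14\eta_1$. Initially $|\Delta_i|\le6\eta<\bar\Delta_i$ for $0\le i<n$. Until the first contact with the barrier, $|\sigma_i|\le1/2$, so $\cos\phi_i>0$. At a first contact $\Delta_i=\bar\Delta_i$, the bracket is at most $-14\eta_1+12\eta_1<0$, which is impossible. Contact with $-\bar\Delta_i$ is excluded in the same way.

Now (B.2) shows that $\dot\theta_0$ and $\dot s$ are within $(7n+6)\eta_1\le v/2$ of $v$.

*The registers.* Half-turn $i$ is the period during which $\theta_0\in[i\pi,(i+1)\pi]$, except that half-turn $0$ starts at time zero. In even half-turns we call $u$ the source and $u'$ the target. In odd half-turns the roles are reversed. We measure both registers in units of $a$ and in the maximum norm.

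A half-turn lasts at most $7/v$. The velocity error therefore moves a register by at most $7\eta/(av)<1/20$ during a half-turn.

Let $z_i=g^i(0)$ and $z_{-1}=0$. We claim that at the start of half-turn $i$, the source is within $1/10$ of $z_i$ and the target is within $3/20$ of $z_{i-1}$. This holds for $i=0$.

Within distance $1/4$ of $z_i$, the map $\Gamma$ is constant and equal to $z_{i+1}$. So the source feels no force and stays within $3/20$ of $z_i$. The target relaxes linearly to $z_{i+1}$ at rate $\chi(\pm c_0)$, which equals one for a time of at least $\pi/(4v)\ge2\pi$. It ends within $3e^{-2\pi}+1/20<1/10$ of $z_{i+1}$. This proves the claim.

Half-turn $K+1$ starts by time $7(K+1)/v\le2^n$. From then on both registers stay within $1/5$ of $z^\star$. The bounds on the registers, on $\nu_i$ and on $\dot s$ give $\|y\|_\rho\le3$. ∎

### B.2 Encoding the Potential in Data

Choose polynomial quantities $\lambda$, $r$ and $\beta_0$, in this order, each sufficiently large in terms of $W$ and all earlier parameters. Let $\beta\ge\beta_0$.

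For $\varphi\in\{f,0\}$, $r'\in\{r,8r\}$ and $\gamma\ge\beta/(1+W)$, define a law $\mu[\varphi,r',\gamma]$ of $(x,x_*)\in\mathbb R^{D+1}$ as follows. Draw $x\in[-5\lambda,5\lambda]^D$ with density proportional to

$$
\exp\Big(\gamma\Big[\varphi(\rho x/\lambda)-\sum_j\frac{\rho_jx_j^2}{2\lambda}\Big]\Big),\qquad \rho x=(\rho_jx_j)_j . \tag{B.3}
$$

Then set $x_*=\pm\sqrt{r'^2-|x|^2}$ with a fair sign. Since $r$ is large, $|x_*|\ge r'/2$. Let

$$
\mathcal D=\{(y,y_*):\|y\|_\rho\le4,\ |y_*|\le1\}.
$$

**Lemma B.2.** *Tilt $\mu[\varphi,r',\gamma]$ by $\exp(\gamma\langle x,y\rangle+\gamma x_*y_*)$. For $(y,y_*)\in\mathcal D$, the tilted law satisfies:*

1. *$\mathbb P(|x_j-\lambda y_j/\rho_j|>G+3)\le e^{-\gamma/\lambda}$;*
2. *$|\mathbb Ex_j-\lambda y_j/\rho_j-\partial_j\varphi(y)|\le\eta/10$;*
3. *$\mathrm{sign}(y_*)\,\mathbb Ex_*\ge r'/4$ if $|y_*|\ge1/2$.*

*For arbitrary $(y,y_*)$, it also satisfies:*

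4. *$y_j\,\mathbb Ex_j\ge0$ whenever $j\le\ell$ and $|y_j|\ge G/\lambda$.*

*Proof.* Summing over the sign of $x_*$ contributes a factor $\cosh(\gamma y_*|x_*|)$. Given the other coordinates of $x$, the variable $\zeta=x_j-\lambda y_j/\rho_j$ ranges over an interval containing $[-\lambda,\lambda]$. Its density has logarithmic derivative

$$
-\frac{\gamma\rho_j}\lambda\Big(\zeta-(\partial_j\varphi)(\rho x/\lambda)-\varepsilon\Big),\qquad|\varepsilon|\le\frac{\lambda|y_*||x_j|}{|x_*|}\le\frac{10\lambda^2}r\le1 . \tag{B.4}
$$

For $|\zeta|\ge G+2$, the density therefore decays outward at rate at least $\gamma/\lambda$. Shifting each tail inward by one proves (1). This monotonicity also shows that the density is at most one at both endpoints.

Next integrate (B.4) against the density and average over the other coordinates. By (1) and (B.1), the left side of (2) is at most

$$
\frac\lambda\gamma+\frac{10\lambda^2}r+\frac{G(G+3)}\lambda+2GDe^{-\gamma/\lambda}\le\frac\eta{10}.
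$$

Part (3) follows from $\mathbb Ex_*=\mathbb E\big[|x_*|\tanh(\gamma y_*|x_*|)\big]$.

For (4), compare the densities at $x_j$ and $-x_j$. The tilt contributes $2\gamma x_jy_j$ to the log-ratio, while $\varphi$ contributes at most $2\gamma G|x_j|/\lambda$ in absolute value. ∎

We now define the data:

- $p$ is $\mu[f,r,\beta/(1+w)]$ dilated by $1/(1+w)$. It lies on the sphere of radius $r_p=r/(1+w)$.
- $q_0$ is $\mu[0,8r,\beta/w]$ dilated by $1/w$. It lies on the sphere of radius $r_0=8r/w$.

Use the variables $t=\beta\tau$ and $Y=\beta\mathbf y$, where $\mathbf y=(y,y_*)$. Then $(1+w)m_p$ and $wm_{q_0}$ are exactly the tilted means in Lemma B.2. The terms $\lambda y_j/\rho_j$ cancel in $b^\circ=(1+w)m_p-wm_{q_0}$. Hence, on $\mathcal D$,

$$
|b^\circ_{1:D}-\nabla f(y)|_\infty\le\eta/5,\qquad\mathrm{sign}(y_*)\,b^\circ_*\le-r\ \text{ if }|y_*|\ge\tfrac12 . \tag{B.5}
$$

Put $A=\beta(r_0^2-r_p^2)/2\ge31\beta r^2/w^2$. Bounding the linear tilts on $\mathcal D$ gives

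$$
\Big|\log\frac{Z_p}{Z_{q_0}}-A\tau\Big|\le\frac\beta w\big(40\lambda D2^n+9r\big)\le\frac{A2^n}4 . \tag{B.6}
$$

Finally set $\vartheta=\eta/(100r)$. Since $\beta$ is large, $\log(1/\vartheta)\le A2^n/4$.

In each of the next two sections, we define $q$ as a mixture that contains $p$ with weight $e^{-k(\beta)}$. The function $k(\beta)$ is continuous, with

$$
k(\beta)\ge\beta,\qquad k(\beta_0)\le CKL^C/w^2.
$$

We can therefore choose $\beta$ so that $k(\beta)=k$. Rescaling the data to radius $R$ and padding with zero coordinates gives a $(d,R,k)$-instance. We work before this rescaling.

### B.3 Proof of Theorem 3.1 for the SDE

Let $q$ mix $p$ and $q_0$ with weights proportional to $e^{-2A2^n}$ and $1$. The data radius is $r_0$, and the hypothesis $r_0^2T\ge10k$ gives $T\ge9\beta2^n$. The drift is

$$
b=b^\circ-w\alpha(m_p-m_{q_0}),\qquad|b-b^\circ|\le9r\alpha . \tag{B.7}
$$

*Running the program.* In the new variables, $d\mathbf y=b\,d\tau+\beta^{-1/2}dB$ for a standard Brownian motion $B$. Define $O$ by $dO=-O\,d\tau+\beta^{-1/2}dB$ and $O_0=0$. Gaussian maximal bounds on unit intervals show that, with probability at least $0.999$,

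$$
\sup_{\tau\le3\cdot2^n}|O_\tau|_\infty\le\eta/(10G).
$$

Work on this event. The path $\mathbf y-O$ is $C^1$ with derivative $b+O$.

Let $\tau^\dagger$ be the first time at which $\mathbf y$ reaches $\partial\mathcal D$, the odds $\alpha/(1-\alpha)$ reach $\vartheta$, or $\tau=3\cdot2^n$. Until then, (B.1), (B.5) and (B.7) show that the first $D$ coordinates of $\mathbf y-O$ satisfy Lemma B.1. Its last coordinate moves inward whenever it has absolute value $3/4$. So $\partial\mathcal D$ is not reached.

By (B.6), the odds reach $\vartheta$ at a time $\tau^\dagger\in[1.5\cdot2^n,\,2.25\cdot2^n]$. Lemma B.1 then gives $z_j^\star y_j(\tau^\dagger)\ge3a/4$ for all $j\le\ell$.

*Reading the answer.* After $t^\dagger=\beta\tau^\dagger$, the increments of $Y$ form a guided process for the two posterior laws. Its condition has probability at least $\vartheta/2$. By Lemma A.1(1), its law has density at most $(2/\vartheta)^W$ with respect to the unguided continuation, under which

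$$
Y_T=Y_{t^\dagger}+(T-t^\dagger)X+B'_{T-t^\dagger}.
$$

Here $X$ follows the posterior of $p$, and $B'$ is an independent Brownian motion.

By Lemma B.2(1), $z_j^\star X_j\ge\lambda a/(2(1+w))$ except with probability $e^{-\beta/((1+W)\lambda)}$. Also $z_j^\star B'_{T-t^\dagger,j}\ge-T$ except with probability $e^{-T/2}$. Since $\beta$ is large, these failure probabilities, summed over $j$ and multiplied by $(2/\vartheta)^W$, total less than $0.001$.

As $T\ge2t^\dagger$, with guided probability at least $0.99$ we obtain

$$
z_j^\star Y_{T,j}/T\ge\frac{\lambda a}{4(1+w)}-1\ge\frac{\lambda a}{8(1+w)}\qquad(j\le\ell).
$$

The right side is at least $\max\{1,wr_0/(CL^C)\}$. Since $T,r_0\ge1$, both assertions follow. ∎

### B.4 Proof of Theorem 3.1 for the Probability Flow ODE

Now $\dot{\mathbf y}=\frac12(b+\mathbf y/\tau)$. We add a mixture component that holds the state still until $\mathbf y/\tau$ is negligible.

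Let $q_1$ be uniform on $\{\pm100Wr/w\}^{D+1}$, and let $r_1$ be the norm of these points. Put

$$
A_1=\frac\beta2(r_1^2-r_0^2)\ge0.4\beta r_1^2,\qquad\tau_0=\frac\eta{100r},\qquad\tau_1=\frac{100\cdot2^n}\eta .
$$

Let $q$ mix $p,q_0,q_1$ with weights proportional to

$$
e^{-A_1\tau_1-A(\tau_1+4\cdot2^n)},\qquad e^{-A_1\tau_1},\qquad1 .
$$

The data radius is $r_1$, and $r_1^2T\ge10k$ gives $T\ge4\beta\tau_1$. Write $\alpha,\alpha_0,\alpha_1$ for the posterior weights. On $\mathcal D$,

$$
\Big|\frac1A\log\frac\alpha{\alpha_0}-(\tau-\tau_1-4\cdot2^n)\Big|\le\frac{2^n}4,\qquad
\Big|\frac1{A_1}\log\frac{\alpha_0}{\alpha_1}-(\tau-\tau_1)\Big|\le\frac{|\mathbf y|_\infty}{20r}. \tag{B.8}
$$

The first bound is (B.6). The second holds because the linear tilts contribute at most $2\beta r_1|\mathbf y|$ to the log-odds.

The component $q_1$ contributes $-100Wr\alpha_1\tanh(100Wr\beta\,\mathbf y_j/w)$ to $b_j$, which always points inward. The other contributions have total norm at most $9r$.

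*Holding.* By (2.2), $|\mathbf y_j|\le\sqrt{\tau/\beta}\,|\xi_j|+9r\tau$. With probability at least $0.99$, this is at most $10r\tau_0$ for all $j\le D+1$ and $\tau\le\tau_0$. The rest of the proof is deterministic.

While $\tau\le\tau_1-\tau_0$ and $|\mathbf y|_\infty\le20r\tau_0$, (B.8) gives $\alpha_1\ge1/3$. If $|\mathbf y_j|=20r\tau_0$ at such a time $\tau\ge\tau_0$, then the inward force is at least $30r$. The outward terms of $b_j+\mathbf y_j/\tau$ total at most $29r$. Thus $|\mathbf y|_\infty\le20r\tau_0$ until time $\tau_1-\tau_0$.

*Running the program.* Afterwards, while $\mathbf y\in\mathcal D$, we have $|\mathbf y|_\infty/\tau\le\eta/10$, and so

$$
|\mathbf y|_\infty\le20r\tau_0+5r(\tau-\tau_1+\tau_0).
$$

At time $\tau_1+3\tau_0$ this is less than $\eta$. From then on, (B.8) gives $\alpha_1/\alpha_0\le e^{-A_1\tau_0}$. Consequently $|b-b^\circ|_\infty\le\eta/5$ as long as $\alpha/\alpha_0\le\vartheta$.

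Lemma B.1 therefore applies to $\tau'\mapsto y(\tau_1+3\tau_0+2\tau')$, and (B.5) keeps $|y_*|\le1/2$. So the path stays in $\mathcal D$ until $\alpha/\alpha_0$ reaches $\vartheta$. By (B.8), this happens at a time $\tau^\dagger$ with $\tau^\dagger-\tau_1\in[3.5\cdot2^n,\,4.25\cdot2^n]$. At that time $z_j^\star y_j\ge4a/5$ for all $j\le\ell$.

*Reading the answer.* Let $m'$ and $\bar r^2$ be the posterior mean and second moment of the mixture of $q_0$ and $q_1$. Then $|m'|\le\bar r$, $\bar r\ge r_0\ge8r_p$, and

$$
b=m_p+w(1-\alpha)(m_p-m').
$$

While $|\mathbf y|/\tau\le2r_p$, the log-odds $\zeta=\log\frac\alpha{1-\alpha}$ satisfy

$$
\frac{\dot\zeta}\beta=\langle m_p-m',\dot{\mathbf y}\rangle+\frac{\bar r^2-r_p^2}2\ge\frac{(\bar r+r_p)(\bar r-4r_p)}2\ge\frac{r_0^2}4 .
$$

Here we dropped the nonnegative contribution of the guidance term. Since $\zeta(\tau^\dagger)\ge\log(\vartheta/2)$ and $\beta$ is large,

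$$
\int_{\tau^\dagger}^{\tau}|b-m_p|\,d\tau'\le2wr_1\,\frac{4\log(1+2/\vartheta)}{\beta r_0^2}\le\frac a{10}.
$$

By (2.2), it follows that

$$
\frac{\mathbf y(\tau)}{\sqrt\tau}=\frac{\mathbf y(\tau^\dagger)+\mathbf e}{\sqrt{\tau^\dagger}}+\int_{\tau^\dagger}^\tau\frac{m_p}{2\sqrt{\tau'}}\,d\tau',\qquad|\mathbf e|\le\frac a{20}. \tag{B.9}
$$

Since $|\mathbf y(\tau^\dagger)|+1\le r_p\tau^\dagger$, this gives $|\mathbf y|/\tau\le r_p$. By continuity, (B.9) holds for all $\tau\ge\tau^\dagger$.

By Lemma B.2(4), $z_j^\star m_{p,j}\ge0$ while $z_j^\star y_j\ge a/2$. Hence (B.9) keeps $z_j^\star y_j\ge3a/4$ for all later times. In particular, $z_j^\star Y_{T,j}\ge3\beta a/4\ge1/r_1$. ∎

### B.5 Pointer Chasing with Exact Measurements

Let $g_1,\dots,g_K:[N]\to[N]$ be independent uniformly random functions. Put $i_0=1$ and $i_j=g_j(i_{j-1})$. *Layer $j$* consists of $g_j$ and the vector $\mathbf g_j\in\mathbb R^{N^2}$ with entries

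$$
\mathbf g_j(i,i')=\mathbf 1\{g_j(i)=i'\}+\varsigma\,\xi_{j,i,i'},
$$

where $\varsigma>0$ and the $\xi_{j,i,i'}$ are independent standard Gaussians.

**Lemma B.3.** *Suppose an algorithm observes, in each round, at most $M'$ adaptively chosen linear functionals of each $\mathbf g_j$. After $K-1$ rounds it guesses $i_K$ with probability at most*

$$
\frac1N+K\sqrt{\frac{\mathcal I}{2N}},\qquad\mathcal I=\frac{KM'}2\log\Big(1+\frac N{\varsigma^2}\Big).
$$

*Proof.* Fix the algorithm's randomness. After round $j$, additionally reveal $i_j$, and call the resulting transcript $\Pi_j$. Each new item is a function of a single layer and of the previous transcript. By induction, the layers are independent given $\Pi_j$.

Let $\mathcal O$ be the answers about layer $j+1$ in round $j$. We first bound the mutual information between $g_{j+1}$ and $(\Pi_{j-1},\mathcal O)$. Conditioning on all other layers can only increase it, because they are independent of $g_{j+1}$. After this conditioning, the transcript is determined by the answers about layer $j+1$.

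Apply Gram–Schmidt to the corresponding functionals. Each new answer becomes a signal of magnitude at most $\sqrt N$ plus fresh $\mathcal N(0,\varsigma^2)$ noise. By the Gaussian channel bound and the chain rule, the information is at most $\mathcal I$.

Let $P_i$ be the law of $g_{j+1}(i)$ given $(\Pi_{j-1},\mathcal O)$. The values of $g_{j+1}$ are independent a priori, so Pinsker's inequality gives

$$
\frac1N\sum_i\mathbb E\,\mathrm{TV}(P_i,\mathrm{Unif})\le\sqrt{\mathcal I/(2N)}.
$$

Let $\delta_j$ be the expected total variation distance from uniform of $i_{j+1}$ given $\Pi_j$, so that $\delta_0=0$. By conditional independence of the layers, this conditional law is $P_{i_j}$. Moreover, $i_j$ is independent of $\mathcal O$ given $\Pi_{j-1}$. Replacing $i_j$ by a uniform index costs at most $\delta_{j-1}$, and so

$$
\delta_j\le\delta_{j-1}+\sqrt{\mathcal I/(2N)}.
$$

The success probability is at most $1/N+\delta_{K-1}$. ∎

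### B.6 Overall Lower Bound

*Proof of Theorem 3.2.* Let $K=\lfloor w^2k/(C\Lambda^C)\rfloor$, and assume $K\ge1$. For $C$ large, this forces $R^2T$ to be large and $K\le R^2T$. Put

$$
N=\lceil(MR^2T)^{10}\rceil,\qquad\ell=\lceil\log_2((K+1)N)\rceil=O(\Lambda).
$$

Encode the pairs $(j,i)\in\{0,\dots,K\}\times[N]$ by distinct vectors in $\{\pm1\}^\ell$, except that $(0,1)$ is encoded by $0$. Let $g(j-1,i)=(j,g_j(i))$ for $1\le j\le K$, and let $g$ fix all other states. Theorem 3.1 applies, and $z^\star$ encodes $(K,i_K)$.

*The data are affine in the tables.* At each point, at most one of $\chi(c_0)$ and $\chi(-c_0)$ is nonzero. Also, $\Gamma$ reads only the entry of $g$ at the nearest state. So the data space splits into cells, independent of $g$, on each of which (B.3) depends on only one entry of $g$. The unnormalized conditional law is therefore

$$
\tilde p=\mu_0+\sum_{j,i,i'}\mathbf 1\{g_j(i)=i'\}\,\mu_{j,i,i'}
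$$

for fixed finite measures $\mu_0$ and $\mu_{j,i,i'}$. For given $(j,i)$, the measures $\mu_{j,i,i'}$ live on the same cell. Their density ratios are at most $e^\beta\le e^{R^2T}$, because $|F_{\rm reg}|\le1/2$.

*Perturbing the tables.* Replace the indicators by $\mathbf g_j(i,i')$, with $\varsigma=N^{-2}e^{-C'R^2T}$ for a large constant $C'=C'(W)$. Normalize the result and use it as $p$, including inside $q$.

With probability at least $0.99$, all $|\xi_{j,i,i'}|\le N$. In that case the density of $\tilde p$ changes by a relative amount of at most $e^{-(C'-1)R^2T}$, and we obtain a valid $(d,R,k)$-instance.

The guided drift changes uniformly by at most $CRe^{-(C'-1)R^2T}$, and it is $(1+2w)R^2$-Lipschitz. By Grönwall's inequality, applied to $Y_t$ for the SDE and to $Y_t/\sqrt t$ for the ODE, $Y_T$ moves by at most

$$
CRT\,e^{(2+2w-C')R^2T}<1/R .
$$

Thus the signs of the guided output still reveal $i_K$ with probability at least $0.99$.

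*Simulating the oracle.* An exact query at $(t,y)$ is determined by $D+3$ integrals against the perturbed $\tilde p$: its mass, and the denominator and numerators of its posterior mean. A round of the sampler can therefore be simulated with $M'=M(D+3)$ linear functionals of each $\mathbf g_j$. We define the simulation arbitrarily if a denominator vanishes.

With our parameters, $K^2\mathcal I\le C(MR^2T)^6$. By Lemma B.3, a sampler with fewer than $K$ rounds outputs the correct signs with average probability at most $0.01$. On some valid instance that probability is at most $0.02$, and its total variation error is at least $0.97$. ∎

## C Details of the Upper Bound

### C.1 Error of the Delayed Denoiser

Write $m_t=m_p(t,Y_t)$ and $u_t=m_t-m_{t/(1+h)}$, and put $U=\int_0^T|u_t|^2dt$.

**Lemma C.1.** *For $0<h\le1$ and $s>0$,*

$$
\mathbb P^0(U>8hH+56s)\le4e^{-s}.
$$

*Proof.* Write $Y_t=tX+B_t$ and $\mathcal V=\int_0^T|X-m_t|^2dt$. Let $\varphi_x$ be the density of $Y_T$ given $X=x$, and let $\varphi$ be its marginal density. By (A.1), the information density satisfies the pathwise form of Duncan's identity [21]:

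$$
\imath:=\log\frac{\varphi_X(Y_T)}{\varphi(Y_T)}=\int_0^T\langle X-m_t,dB_t\rangle+\frac{\mathcal V}2 .
$$

Let $x$ lie in a cell $E$ of the partition in Assumption 3.1, with $p(E)>0$. Restricting the mixture $\varphi$ to $E$ and applying Jensen's inequality gives

$$
\int\frac{\varphi_x^2}\varphi\le\frac1{p(E)^2}\int_Ee^{T|x-x'|^2}p(dx')\le\frac e{p(E)} .
$$

Summing over cells yields $\mathbb Ee^\imath\le e^H$.

By Markov's inequality and (A.2), the following four bounds hold together with probability at least $1-4e^{-s}$:

$$
\imath\le H+s,\qquad-\int\langle X-m,dB\rangle\le\frac{\mathcal V}4+2s,
$$

$$
\int\langle u,dB\rangle\le\frac U8+4s,\qquad-\int\langle u,d\widetilde B\rangle\le\frac U8+4s .
$$

The first two give $\mathcal V\le4H+12s$.

Next, a change of time variable gives $\int_0^T|X-m_{t/(1+h)}|^2dt\le(1+h)\mathcal V$. Expand $X-m_{t/(1+h)}=(X-m_t)+u_t$, and use $(X-m_t)\,dt=d\widetilde B_t-dB_t$. We obtain

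$$
U\le h\mathcal V+2\int\langle u,dB\rangle-2\int\langle u,d\widetilde B\rangle\le h\mathcal V+\frac U2+16s .
$$

Hence $U\le8hH+56s$. ∎

### C.2 Overall Error Bound

*Proof of Theorem 3.4. Discretization.* Our choice of $S$ gives $4\epsilon(1+w)^2R^2\le1$. Under $\mathbb P^w$, (A.1) then implies

$$
\mathbb E|m_\mu(t,Y_t)-m_\mu(t',Y_{t'})|^2\le12R^4\epsilon\qquad(|t-t'|\le2\epsilon,\ \mu\in\{p,q\}). \tag{C.1}
$$

Also $(1+w)^2R^4T\epsilon\le\delta^2$. By Assumption 3.2, Girsanov's theorem and Pinsker's inequality, the laws of $(Y_{t_i})_{i\le S}$ and of the chain (3.1) are within total variation $O(\delta)$.

*Total draft error.* For a grid path $(y_i)$, put

$$
\mathcal E=\sum_{i<S}\epsilon\,\big|\widehat b(t_i,y_i)-\widehat m_p(t_{i^-},y_{i^-})\big|^2 .
$$

For $t\in[t_i,t_{i+1}]$ we have $|t/(1+h)-t_{i^-}|\le2\epsilon$, and each index occurs as $i^-$ at most twice. Along $(Y_{t_i})$, (C.1) and Assumption 3.2 therefore give

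$$
\mathcal E\le4w^2\mathcal A+4U+\mathcal R,\qquad\mathcal R\ge0,\quad\mathbb E\mathcal R=O(\delta^2).
$$

Bound $w^2\mathcal A$ by Lemma A.1(3), and $\mathcal R$ by Markov's inequality. Bound $U$ by Lemma C.1 with $s=2\kappa+2\log(2/\delta)$, transferred to $\mathbb P^w$ by Lemma A.1(2). With probability $1-O(\delta)$,

$$
\mathcal E=O\big(hH+\kappa+\log(1/\delta)\big). \tag{C.2}
$$

By the total variation bound above, the same holds for the chain (3.1).

*One round.* Given the current path, $\mathcal W$ is the likelihood ratio of the next stopped segment of (3.1) with respect to a stopped draft. Since $\epsilon|\mathbf e_i|^2\le1$, the sum $\sum\epsilon|\mathbf e_i|^2$ over a stopped draft is at most $2$. Thus $\mathbb E\mathcal W=1$ and $\mathbb E\mathcal W^2\le e^2$.

Let $\phi$ be a $[0,1]$-valued function of the segment, and let $\phi_j$ and $\mathcal W_j$ refer to draft $j$. Then

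$$
\Big|\mathbb E\frac{\sum_j\mathcal W_j\phi_j}{\sum_j\mathcal W_j}-\mathbb E[\mathcal W\phi]\Big|\le\mathbb E\Big|1-\frac1J\sum_j\mathcal W_j\Big|\le\frac e{\sqrt J}.
$$

Over $K$ rounds, Algorithm 1 can therefore be coupled to an ideal version that draws every segment exactly, with failure probability at most $eK/\sqrt J\le e\delta$. By the strong Markov property, the ideal version generates (3.1).

*Number of rounds.* A round with $n'=n^+$ either finishes the path or moves $n$ above $(1+h)n$. There are at most $2+2h^{-1}\log S$ such rounds. Every other round accounts for at least one unit of $\mathcal E$. By (C.2), with probability $1-O(\delta)$ the ideal version finishes within

$$
O\big(h^{-1}\log S+hH+\kappa+\log(1/\delta)\big)=O\big(\sqrt{H\log S}+\log S+\kappa\big)
$$

rounds. This is at most $K$ when $C$ is large enough. The errors from discretization, resampling and the limit on rounds sum to $O(\delta)$. ∎
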